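# Beyond Proportional Aggregation at a Price: An Asymptotically Exact Drift–Variance Trade-Off for Strongly Convex FedAvg

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg) weights each client by the size of its dataset. The Exp-$\alpha$ paper compares upper bounds to argue that time-varying weights converge faster. We determine how much such weights can gain. We consider $N\ge2$ equally sized, strongly convex clients taking $E\ge2$ local steps with constant or $1/t$-type step sizes. Our results hold to leading order as the step size vanishes and the initialization is forgotten, with $N$ and $E$ fixed. The error of proportional aggregation is $D+V$, where $D$ comes from client drift and $V$ from gradient noise. Let $\chi=(N-1)(1-1/E)$. For any condition-number bound above 2, we construct a high-dimensional quadratic problem on which *every* sequence of aggregation weights, even one chosen in hindsight, has error at least
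$$\min_{0\le s\le1}\ (1-s)^2D+(1+\chi s)V .$$
A periodic schedule of weights attains this value on *every* problem with Lipschitz Hessians and regular noise. A gain can therefore be guaranteed exactly when $D>\chi V/2$, and removing all of the drift leaves the noise averaging of fewer than two clients. Without Lipschitz Hessians, no strategy can guarantee to remove any fixed fraction of the drift.

## 1 Introduction

In Federated Learning (FL), clients train copies of a model on private data, and a server periodically replaces the copies by a weighted average (McMahan et al., 2017). The weights are a cheap part of this pipeline to change, since changing them needs no client state and no additional model uploads.

The paper *Exp-$\alpha$: Beyond Proportional Aggregation in Federated Learning* bounds the error of FedAvg under generic time-varying weights. Down-weighting poorly fitted clients shrinks the vanishing term of its bound and creates a non-vanishing term, which is read as a trade-off between speed and error. This argument compares two upper bounds. It leaves open whether the actual error improves, and how well the best weights could do.

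To answer these questions we allow the weights to depend on anything. We keep the local datasets equal in size, as the Exp-$\alpha$ experiments do.

**Definition 1** *The global objective is $F=\frac1N\sum_{i=1}^NF_i$, with minimizer $\mathbf W^*$. In round $r=1,\dots,R$, each client starts at the global model and takes $E$ stochastic gradient steps. The server averages the results with weights $\rho^r=(\rho_1^r,\dots,\rho_N^r)$, which are nonnegative and sum to one. The output after $T=RE$ steps is $\mathbf W^T$. A strategy may choose the weights using the losses and all past and future noise. Proportional aggregation is $\rho_i^r=1/N$.*

This class contains Exp-$\alpha$, learned weights on the simplex, and client selection rules. We find that it does obey a trade-off, between *drift* and *variance*. Shrinking the drift by a fraction $s$ multiplies the variance by $1+\chi s$, where
$$\chi=(N-1)(1-1/E).\tag{1}$$
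For example, with $N=10$ and $E=20$, halving the drift multiplies the variance by about $5.3$, and removing it multiplies the variance by $9.55$. For fixed $N,E$ and to leading order in the step size, our contributions are:

- We prove that no strategy beats this trade-off on an explicit quadratic problem (Thm. 1). The result needs a condition-number bound above 2, and a dimension that is large compared with the number $NR$ of uploaded models.
- We give periodic weights that attain the trade-off on all strongly convex problems with Lipschitz Hessians and regular noise (Thm. 2). This yields a sharp threshold for improving on proportional aggregation, and the exact fraction of drift that client selection can be guaranteed to remove.
- We show that under the assumptions of the Exp-$\alpha$ paper alone, no fixed fraction of the drift can be removed in general, at any cost in variance (Thm. 3).

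## 2 Background and Related Works

**Lower Bounds**: Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for FedAvg with uniform averaging. Theorem II of Karimireddy et al. (2020) allows other convex weights, but requires them to be non-adaptive. Wang (2026) finds a sharp frontier between bias and conditioning for fixed local updates. Our bounds cover all weight sequences and have sharp leading constants. Their closest analogues are the bounds for SGD under arbitrary permutations (Rajput et al., 2022; Cha et al., 2023), which involve no averaging of models. Thm. 3 borrows the familiar device of a curvature discontinuity at the optimum (e.g., Glasgow et al., 2022).

**Client Drift**: The bias caused by local steps is described by Charles & Konečný (2020) and Mangold et al. (2024). For proportional weights and a constant step size, Thm. 2 is a version of the latter's expansion. Drift can be corrected by control variates (Karimireddy et al., 2020) or by extrapolating between two runs (Mangold et al., 2024). These methods, like server learning rates, fall outside Definition 1.

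**Weights and Orderings**: Cho et al. (2020) bound the effect of loss-based client selection, and Kuruzov et al. (2026) estimate bias-cancelling weights. Li & Lyu (2023) compare sequential with parallel training. Our schedule uses the forward-then-backward ordering of Strang (1968), which was applied to SGD by Rajput et al. (2022), Shaw & Whalley (2025) and Nguyen et al. (2026). We show that a partial rotation of the weights cancels the drift of parallel local training, and that its cost in variance is optimal.

## 3 The Limits of Time-Varying Aggregation

Sec. 3.1 fixes the setting. Sec. 3.2 states the lower bound, and Sec. 3.3 gives the matching strategy. Sec. 3.4 derives the resulting trade-off. Sec. 3.5 shows what happens without the extra smoothness.

### 3.1 Arbitrary Aggregation: Assumptions and Notations

Throughout, $N,E\ge2$ and $0<\mu<L$.

**Assumption 1** *Every $F_i$ is $\mu$-strongly convex.*

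**Assumption 2** *Every $F_i$ has an $L$-Lipschitz gradient.*

**Assumption 3** *Client $i$ observes $\nabla F_i(\mathbf W)+\mathbf n_i(\mathbf W;\xi)$, with samples $\xi\sim P_i$ independent across clients and steps. The noise has mean zero and $\mathbb E\|\mathbf n_i(\mathbf W;\xi)\|^4\le3\sigma^4$.*

**Assumption 4** *Every $\nabla^2F_i$ is $M$-Lipschitz, and $\mathbb E\|\mathbf n_i(\mathbf W;\xi)-\mathbf n_i(\mathbf W^*;\xi)\|^2\le M^2\|\mathbf W-\mathbf W^*\|^2$.*

The Exp-$\alpha$ paper does not make Assumption 4. It does assume that gradients have bounded second moments along the run. Both of our hard problems meet that condition, because their iterates are bounded in mean square.

The step sizes are
$$\eta_t=\frac{\eta_0}{1+\vartheta\eta_0t},\qquad0<\eta_0\le1/L,\qquad0\le\vartheta\le\mu/2 .$$
The case $\vartheta=\mu/2$ is the schedule of the Exp-$\alpha$ theorem, and $\vartheta=0$ is the constant step of its experiments. We write $\operatorname{err}(\mathbf W)=\sqrt{F(\mathbf W)-F(\mathbf W^*)}$ and
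$$\tau_t=\sum_{l<t}\eta_l,\qquad\pi_t=e^{-3\mu\tau_t/4},\qquad\varepsilon_t=\eta_t^{3/2}+\sigma\eta_t+\pi_t .$$

Under Assumption 4, let $\mathbf g_i$, $\mathbf H_i$ and $\mathbf S_i$ be the gradient, Hessian and noise covariance of client $i$ at $\mathbf W^*$. Put $\mathbf H=\frac1N\sum_i\mathbf H_i$ and $\mathbf f=\frac1N\sum_i\mathbf H_i\mathbf g_i$. Define $\mathbf b$ and $\boldsymbol\Sigma$ by
$$(\mathbf H-\vartheta\mathbf I)\mathbf b=\tfrac{E-1}2\,\mathbf f,\qquad\mathbf H\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf H-\vartheta\boldsymbol\Sigma=\tfrac1{N^2}\textstyle\sum_i\mathbf S_i .\tag{2}$$
The *drift term* and *variance term* of proportional aggregation are
$$D_T=\tfrac12\eta_T^2\,\mathbf b^\top\mathbf H\mathbf b,\qquad V_T=\tfrac12\eta_T\operatorname{tr}(\mathbf H\boldsymbol\Sigma).$$
Their square roots have scales $\eta_T$ and $\sigma\sqrt{\eta_T}$. Thus $\varepsilon_T$ is of lower order, uniformly in $\sigma$, when $\eta_T\to0$ and $\pi_T/\eta_T\to0$. Both limits hold as $T\to\infty$ under the schedule of the Exp-$\alpha$ theorem, where $\pi_T\le(\eta_T/\eta_0)^{3/2}$.

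Constants $c,C>0$ and those in $O(\cdot)$ may depend on $N,E,\mu,L,M$ and the cycle length $P$ below. They may also depend on upper bounds for $\sigma$, $\|\mathbf W^0-\mathbf W^*\|$ and $\|\nabla F_i(\mathbf W^*)\|$. They do not depend on $T$, the step sizes, the weights or the dimension.

### 3.2 Arbitrary Aggregation: The Lower Bound

Write $\mathbf W=(\mathbf x,y,\mathbf z)\in\mathbb R^N\times\mathbb R\times\mathbb R^{d_z}$ and $\mathbf v_i=\mathbf e_i-\mathbf 1/N$. For $L>2\mu$, put $\zeta=\min\{\mu/2,L-2\mu\}$ and
$$F_i(\mathbf W)=\mu\left(\|\mathbf x\|^2+y^2\right)-\zeta(1+y)\langle\mathbf v_i,\mathbf x\rangle+\frac\mu2\|\mathbf z\|^2 .\tag{3}$$
The noise acts on $\mathbf z$ only and has law $\mathcal N(0,\sigma^2\mathbf I/d_z)$. Assumptions 1–4 hold, and $\mathbf W^*=0$. Eq. 2 shows that $\mathbf b$ points along the positive $y$-axis, with
$$\|\mathbf b\|=\frac{E\chi\zeta^2}{2N(2\mu-\vartheta)},\qquad D_T=\mu\eta_T^2\|\mathbf b\|^2,\qquad V_T=\frac{\mu\sigma^2\eta_T}{2N(2\mu-\vartheta)} .\tag{4}$$

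We measure the *concentration* $\bar s\ge0$ of a weight sequence by
$$1+\chi\bar s=\frac{\sum_r\omega_r\,N\|\rho^r\|^2}{\sum_r\omega_r},\qquad\omega_r=\sum_{t\text{ in round }r}\eta_t^2\prod_{t<l<T}(1-\mu\eta_l)^2 .\tag{5}$$
Thus $N/(1+\chi\bar s)$ is the effective number of clients averaged in recent rounds.

**Theorem 1** *Let $L>2\mu$, $\delta\in(0,1)$ and $d_z\ge64NR/\delta^2$. On the problem in Eq. 3, with probability at least $1-2e^{-NR/2}$, all weight sequences simultaneously satisfy*
$$\operatorname{err}(\mathbf W^T)\ge(1-\delta)\Big(\underbrace{(1-\bar s)_+^2\,D_T}_{\text{drift}}+\underbrace{(1+\chi\bar s)\,V_T}_{\text{variance}}\Big)^{1/2}-C\varepsilon_T .$$

The proof is in Appendix A.2. The large dimension only prevents the weights from cancelling noise that they have seen. For deterministic weights, the same proof bounds the root mean squared error with $d_z=1$ and $\delta=0$.

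The construction has a simple geometry. In the $(\mathbf x,y)$ coordinates, the optimum lies on the boundary of the unit ball centered at $(0,1)$, and no client's gradient flow leaves this ball. Averaging different local models moves the global model into the ball by an amount proportional to $1-\|\rho^r\|^2$. This inward motion is the drift, and only concentrated weights reduce it. The variance grows with the same quantity $\|\rho^r\|^2$. The curvatures $2\mu$ and $\mu$ make the two effects fade equally fast, so a strategy gains nothing by timing its concentrated rounds.

### 3.3 Arbitrary Aggregation: A Matching Strategy

**Definition 2** *Weight vectors $\rho^1,\dots,\rho^P$ form a balanced cycle of strength $s\in[0,1]$ if $\rho^r=\rho^{P+1-r}$ for all $r$, their mean is $\mathbf 1/N$, and*
$$\frac1P\sum_{r=1}^P\left(\rho^r-\tfrac{\mathbf 1}N\right)\left(\rho^r-\tfrac{\mathbf 1}N\right)^\top=\frac{s(1-1/E)}N\left(\mathbf I-\tfrac{\mathbf 1\mathbf 1^\top}N\right).$$

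The simplest example is the *leader cycle*. Its leader $j$ runs through $1,\dots,N,N,\dots,1$, and the weights are
$$\rho=(1-a)\frac{\mathbf 1}N+a\,\mathbf e_j,\qquad a=\sqrt{s(1-1/E)} .\tag{6}$$
For a given $s$, these weights use no information about the data. At $s=0$ they are proportional.

**Theorem 2** *Let Assumptions 1–4 hold, and repeat a balanced cycle of strength $s$. For every $T$ divisible by $PE$,*
$$\left|\sqrt{\mathbb E[F(\mathbf W^T)]-F(\mathbf W^*)}-\sqrt{(1-s)^2D_T+(1+\chi s)V_T}\right|\le C\varepsilon_T .$$

The proof is in Appendix A.3. Each leader displaces the point from which the next clients start. These displacements cancel over a cycle, but their interaction with the clients' Hessians leaves a force exactly opposite to the drift.

### 3.4 Arbitrary Aggregation: Trade-Off Between Drift and Variance

Minimizing over the strength gives
$$\mathcal R_T:=\min_{0\le s\le1}\left[(1-s)^2D_T+(1+\chi s)V_T\right]=D_T+V_T-\frac{\left(D_T-\chi V_T/2\right)_+^2}{D_T},\tag{7}$$
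where the last term is zero if $D_T=0$. By Thm. 2, the best leader cycle has root mean squared error at most $\sqrt{\mathcal R_T}+C\varepsilon_T$ on every problem satisfying Assumptions 1–4. This guarantee cannot be improved.

**Corollary 2.1** *Consider runs on the problem in Eq. 3 with $2NE\mid T$, $\eta_T\to0$, $\pi_T/\eta_T\to0$ and $d_z/T\to\infty$. Let $\sigma$ and $\mathbf W^0$ vary arbitrarily within fixed bounds. Then*
$$\inf_{\text{strategies}}\ \mathbb E[F(\mathbf W^T)]-F(\mathbf W^*)=(1+o(1))\,\mathcal R_T .$$
*If $D_T/V_T\to\kappa\in[0,\infty]$, proportional aggregation is asymptotically optimal if and only if $\kappa\le\chi/2$.*

Every $\kappa$ occurs for a suitable noise level. A fixed $\sigma>0$ gives $\kappa=0$. Hence, on this family, no strategy improves even the constant of the $1/T$ rate, and Exp-$\alpha$ is no exception. Gains appear when the noise is small relative to the drift. Removing all of the drift requires $\bar s\ge1-o(1)$, which asymptotically leaves at most $N/(1+\chi)=E/(E-1+1/N)<2$ effective clients.

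A server may also be required to average at least $K$ clients in each round, for example for privacy. The next corollary covers every rule for selecting them.

**Corollary 2.2** *Let $\sigma=0$, $2\le K\le N$, and*
$$s_K=\frac E{E-1}\cdot\frac{N-K}{K(N-1)}<\frac2K .$$
*On the problem in Eq. 3, any weights with $\rho_i^r\le1/K$ give $\operatorname{err}(\mathbf W^T)\ge(1-s_K)\sqrt{D_T}-C\varepsilon_T$. On every problem satisfying Assumptions 1–4, uniform averaging over a fixed cycle of $K$-client cohorts gives $\operatorname{err}(\mathbf W^T)\le(1-s_K)\sqrt{D_T}+C\varepsilon_T$ at the end of each cycle.*

Both corollaries are proved in Appendix A.6.

### 3.5 Arbitrary Aggregation: Discontinuous Curvature

The cancellation in Thm. 2 uses Assumption 4. Without it, the drift can be almost immune to reweighting. Let $\mathbf W^T_{pr}$ be the output of proportional aggregation with the same initial model and noise.

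**Theorem 3** *Let $L>\mu$ and $\delta\in(0,1)$. There are losses satisfying Assumptions 1–3, with the variables and noise of Sec. 3.2, and a constant $c_\delta>0$ with the following property. Suppose $\mu\tau_T\ge1$ and $d_z\ge64NR/\delta^2$. Then, with probability at least $1-2e^{-NR/2}$, all weight sequences simultaneously satisfy*
$$\operatorname{err}(\mathbf W^T)\ge\max\left\{(1-\delta)\operatorname{err}(\mathbf W^T_{pr}),\ c_\delta\,\eta_T\right\}-C\pi_T .$$
*Apart from $d_z$, the losses do not depend on $T$, $\sigma$ or the step sizes.*

The proof is in Appendix A.4. The theorem includes $\sigma=0$, where the term $c_\delta\eta_T$ shows that a drift of the usual order is present.

## 4 Conclusion

For strongly convex FedAvg with Lipschitz Hessians, regular noise and $L>2\mu$, we identified the best leading-order guarantee that aggregation weights can give in terms of the drift and variance of proportional aggregation. A fixed rotation attains it, and hindsight does not improve it in high dimension. These are limits on guarantees. Loss-based weights may still help on particular problems, or when corrupted clients make $F$ the wrong target, as in the Exp-$\alpha$ label-flipping experiments. We leave open unequal dataset sizes, the smooth case with $L\le2\mu$, and remainder bounds that are uniform in $N$ and $E$.

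# A Appendix

## A.1 Lemmas

Translate so that $\mathbf W^*=0$ and $F(0)=0$. We use three elementary facts.

1. A noiseless local step is a $(1-\mu\eta_t)$-contraction.
2. The function $\operatorname{err}$ is $\sqrt{L/2}$-Lipschitz, since $\|\nabla F\|^2\le2LF$.
3. For bounded $k$, we have $\eta_{t+k}=\eta_t-k\vartheta\eta_t^2+O(\eta_t^3)$. Over $k$ steps, $\eta_t$ and $e^{\mu\tau_t}$ change by bounded factors.

In Thms. 1 and 3 the noise is additive. Replacing $\mathbf W^0$ by $0$, with the weights and noise held fixed, therefore changes $\operatorname{err}(\mathbf W^T)$ by at most $C\pi_T$. Those theorems concern all weight sequences at once, so we assume $\mathbf W^0=0$ in their proofs and in Lemmas 2 and 3. The lemmas are proved in A.5.

**Lemma 1** *Accumulated errors. Let $a_t$ be a nonnegative linear combination of $\pi_t$ and powers $\eta_t^p$ with $0\le p\le3/2$. For $k\in\{1,2\}$,*
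$$\sum_{t<T}\eta_t\,e^{-\frac78k\mu(\tau_T-\tau_t)}a_t^k\le\frac8\mu a_T^k .$$

**Lemma 2** *Noise cannot be cancelled. Suppose every $F_i$ depends on $\mathbf z$ only through the summand $\frac\lambda2\|\mathbf z\|^2$, and the noise is as in Sec. 3.2. Define $\omega_r$ by Eq. 5 with $\lambda$ in place of $\mu$. If $d_z\ge64NR/\delta^2$, then with probability at least $1-2e^{-NR/2}$, all weight sequences satisfy*
$$(1-\delta/4)\,Z\le\|\mathbf z^T\|\le(1+\delta/4)\,Z,\qquad Z=\sigma\Big(\sum_r\omega_r\|\rho^r\|^2\Big)^{1/2}.$$

**Lemma 3** *Drift in one round. For Eq. 3, write $\mathbf w=(\mathbf x,y)$ and $Q(\mathbf w)=2y-\|\mathbf w\|^2$. Suppose a round with first step size $\eta$ and weights $\rho$ maps $\mathbf w$ to $\mathbf w^+$. Let $q$ be the product of the factors $1-\mu\eta_t$ in that round, and write $N\|\rho\|^2=1+\chi s(\rho)$. Then*
$$Q(\mathbf w^+)\ge q^2Q(\mathbf w)+\frac{E^2\eta^2\zeta^2\chi}N\big(1-s(\rho)\big)-C\eta^3 .$$

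The last two lemmas are in the setting of Thm. 2. Let $\mathbf W_i^t$ be the local models. The *linearized run* $\hat{\mathbf W}_i^t$ has the same initial model, weights and samples, but uses the gradients $\mathbf g_i+\mathbf H_i\hat{\mathbf W}_i^t+\mathbf n_i(0;\xi)$.

**Lemma 4** *Moments of the linearized run. If $PE$ divides $T$, then*
$$\|\mathbb E\hat{\mathbf W}^T-(1-s)\eta_T\mathbf b\|\le C(\eta_T^{3/2}+\pi_T),$$
$$\|\operatorname{Cov}\hat{\mathbf W}^T-(1+\chi s)\eta_T\boldsymbol\Sigma\|_{\rm tr}\le C\sigma^2(\eta_T^2+\pi_T^2),$$
*where $\|\cdot\|_{\rm tr}$ is the trace norm. For all $i$ and $t$, $(\mathbb E\|\hat{\mathbf W}_i^t\|^4)^{1/4}\le C(\eta_t+\sigma\sqrt{\eta_t}+\pi_t)$.*

**Lemma 5** *Linearization error. For all $i$ and $t$, $\mathbb E\|\mathbf W_i^t-\hat{\mathbf W}_i^t\|^2\le C\varepsilon_t^2$.*

## A.2 Proof of Theorem 1

The sum $\sum_r\omega_r$ equals $U_T$, where $U_0=0$ and $U_{t+1}=(1-\mu\eta_t)^2U_t+\eta_t^2$. The sequence $\eta_t/(2\mu-\vartheta)$ satisfies this recursion up to $O(\eta_t^3)$. Lemma 1 with $k=2$ gives
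$$\sum_r\omega_r=\frac{\eta_T}{2\mu-\vartheta}+O(\eta_T^2+\pi_T^2).\tag{8}$$

If round $r$ starts with step size $\eta$, then $\omega_r=(E\eta^2+O(\eta^3))\prod_{r'>r}q_{r'}^2$. Also $0\le s(\rho)\le2$ for all weights. Unrolling Lemma 3 from $Q(0)=0$ and applying Lemma 1 yields
$$2y^T\ge Q(\mathbf w^T)\ge\frac{E\zeta^2\chi}N\sum_r\omega_r\big(1-s(\rho^r)\big)-C\eta_T^2 .$$
The last sum equals $(1-\bar s)\sum_r\omega_r$. By Eqs. 4 and 8,
$$\sqrt\mu\,|y^T|\ge(1-\bar s)_+\sqrt{D_T}-C\varepsilon_T .\tag{9}$$

Next apply Lemma 2 with $\lambda=\mu$. Here $Z^2=\frac{\sigma^2}N(1+\chi\bar s)\sum_r\omega_r$. Eqs. 4 and 8, together with $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$, give
$$\sqrt{\mu/2}\,\|\mathbf z^T\|\ge(1-\delta)\sqrt{(1+\chi\bar s)V_T}-C\varepsilon_T .$$
Finally $F(\mathbf W)\ge\mu y^2+\frac\mu2\|\mathbf z\|^2$, and the triangle inequality in $\mathbb R^2$ combines the two bounds. ∎

## A.3 Proof of Theorem 2

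Let $\|\mathbf W\|_H^2=\frac12\mathbf W^\top\mathbf H\mathbf W$. Taylor's theorem gives $|F(\mathbf W)-\|\mathbf W\|_H^2|\le M\|\mathbf W\|^3/6$. By strong convexity, $|\operatorname{err}(\mathbf W)-\|\mathbf W\|_H|\le C\|\mathbf W\|^2$. Hence
$$\left|\operatorname{err}(\mathbf W^T)-\|\hat{\mathbf W}^T\|_H\right|\le C\|\mathbf W^T-\hat{\mathbf W}^T\|+C\|\hat{\mathbf W}^T\|^2 .$$
By Lemmas 4 and 5, the right side has root mean square at most $C\varepsilon_T$. Moreover,
$$\mathbb E\|\hat{\mathbf W}^T\|_H^2=\|\mathbb E\hat{\mathbf W}^T\|_H^2+\tfrac12\operatorname{tr}(\mathbf H\operatorname{Cov}\hat{\mathbf W}^T).$$
By Lemma 4, the square roots of these two terms are within $C\varepsilon_T$ of $(1-s)\sqrt{D_T}$ and $\sqrt{(1+\chi s)V_T}$, respectively. The triangle inequality completes the proof. ∎

## A.4 Proof of Theorem 3

**Construction.** Put $\lambda=(\mu+L)/2$ and $u_i=\langle\mathbf v_i,\mathbf x\rangle$. For a small $\beta>0$, define
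$$F_i(\mathbf W)=\frac\lambda2\|\mathbf W\|^2-u_i-\beta\,\psi(u_i,y),\qquad\psi(u,y)=y\left(E\sqrt{u^2+y^2}-(E-1)u\right).$$
Constants in this proof do not depend on $\beta$. The function $\psi$ is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. For small $\beta$, Assumptions 1–3 therefore hold. Since $\sum_i\mathbf v_i=0$, we have $\mathbf W^*=0$ and $F(\mathbf W)=(1+O(\beta))\frac\lambda2\|\mathbf W\|^2$.

Let $\varphi(u)=E|u|-(E-1)u$. This equals $u$ for $u\ge0$ and $(2E-1)|u|$ for $u<0$. Differentiation gives
$$|\partial_u\psi|\le2E|y|,\qquad\varphi(u)\le\partial_y\psi\le\varphi(u)+2E|y| .$$
A local step of client $i$ updates $u=u_i$ and $y$ by
$$u^+=(1-\lambda\eta_t)u+\eta_t(1-\tfrac1N)(1+\beta\,\partial_u\psi),\qquad y^+=(1-\lambda\eta_t)y+\beta\eta_t\,\partial_y\psi .$$
By contraction and $\|\nabla F_i(0)\|\le1$, we always have $\|(\mathbf x,y)\|\le1/\mu$. Thus $|\beta\,\partial_u\psi|\le\beta':=2E\beta/\mu$, and we take $\beta'\le1/2$.

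**A reference sequence.** Starting from zero, define
$$\bar u_{t+1}=(1-\lambda\eta_t)\bar u_t+\eta_t(1-\tfrac1N),\qquad\bar y_{t+1}=(1-\lambda\eta_t)\bar y_t+\beta\eta_t\bar u_t ,$$
where $\bar u$ is reset to zero at the start of every round. Then $0\le\bar u_t\le C\eta_t$.

For a round starting at time $t$, put $\Pi_k=\prod_{l<k}(1-\lambda\eta_{t+l})$ and $\gamma_k=\eta_{t+k}\Pi_E/\Pi_{k+1}$. Then
$$\bar y_{t+E}=\Pi_E\,\bar y_t+\beta\sum_{k=1}^{E-1}\gamma_k\bar u_{t+k}.$$
The term $k=1$ alone contributes at least $c\beta\eta_t^2\ge c'\beta\eta_T(1-\Pi_E)$. Telescoping over rounds and using $\mu\tau_T\ge1$ gives
$$\bar y_T\ge c\beta\eta_T .\tag{10}$$

**Arbitrary weights.** Let $u^{(k)}$ be a client's value of $u$ after $k$ steps of the round. Then
$$u^{(k)}\ge\Pi_ku^{(0)}+(1-\beta')\bar u_{t+k}.$$
The step sizes are nonincreasing, so $\gamma_k\Pi_k\le\gamma_0$. It follows that $\gamma_0\varphi(u^{(0)})+\sum_{k=1}^{E-1}\gamma_k\Pi_ku^{(0)}\ge0$ for either sign of $u^{(0)}$. Using $\varphi(u)\ge u$ for $k\ge1$, we obtain
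$$\sum_{k=0}^{E-1}\gamma_k\varphi(u^{(k)})\ge(1-\beta')\sum_{k=1}^{E-1}\gamma_k\bar u_{t+k}.$$
Each client's final $y$ is at least $\Pi_Ey^t$ plus $\beta$ times the left side. The right side is the same for all clients, so averaging preserves the resulting bound. By induction over rounds,
$$y^T\ge(1-\beta')\bar y_T .\tag{11}$$

**Proportional weights.** If a round starts at $\mathbf x=0$, all clients have the same $(u,y)$, and their $\mathbf x$-coordinates are the same multiple of $\mathbf v_i$. The next round therefore also starts at $\mathbf x=0$. Throughout the run, $0\le u\le(1+\beta')\bar u_t$ and
$$0\le y^+\le(1-\lambda\eta_t)y+\beta\eta_t\big((1+\beta')\bar u_t+2Ey\big).$$
If $2E\beta\le\lambda-\mu$, Lemma 1 gives $y\le C\beta\eta_t$ at time $t$. Substituting this into the term $2Ey$ and applying Lemma 1 again gives $y_{pr}^T\le\bar y_T+C\beta^2\eta_T$. With Eqs. 10 and 11, this yields $y^T\ge(1-C\beta)y_{pr}^T$.

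**Comparison.** Since $\|\rho^r\|^2\ge1/N$, Lemma 2 gives $\|\mathbf z^T\|\ge(1-\delta/2)\|\mathbf z_{pr}^T\|$. Also $\mathbf x_{pr}^T=0$. For $\beta$ small in terms of $\delta$, it follows that $\operatorname{err}(\mathbf W^T)\ge(1-\delta)\operatorname{err}(\mathbf W_{pr}^T)$. Eqs. 10 and 11 also give $\operatorname{err}(\mathbf W^T)\ge c\beta\eta_T$. ∎

## A.5 Proof of Lemmas

*Proof of Lemma 1.* We have $\eta_{t+1}/\eta_t=(1+\vartheta\eta_t)^{-1}\ge e^{-\mu\eta_t/2}$. Hence $a_t\le a_Te^{3\mu(\tau_T-\tau_t)/4}$. The sum is therefore at most $a_T^k\sum_{t<T}\eta_te^{-\mu(\tau_T-\tau_t)/8}$. This last sum is a lower Riemann sum for an integral bounded by $8/\mu$. ∎

*Proof of Lemma 2.* The $\mathbf z$-dynamics are linear and identical across clients. Thus
$$\mathbf z^T=\frac\sigma{\sqrt{d_z}}\sum_{r,i}\sqrt{\omega_r}\,\rho_i^r\,\boldsymbol\xi_{r,i},$$
where the $\boldsymbol\xi_{r,i}$ are independent standard Gaussian vectors defined without reference to the weights.

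For $n\le d$, all singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt d$, with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, Thm. II.13). Apply this to the matrix with columns $\boldsymbol\xi_{r,i}$, taking $n=NR$ and $u=\sqrt n$. The claim follows from $2\sqrt{n/d_z}\le\delta/4$. ∎

*Proof of Lemma 3.* By contraction, all local and global values of $\mathbf w$ have norm at most $\zeta/\mu$. Note that $Q(\mathbf w)=1-\|\mathbf w-(0,1)\|^2$. Let $\mathbf g$ be the $\mathbf w$-gradient of $F_i$ at any point $\mathbf w$. Since $\zeta\le\mu/2$,
$$\langle\mathbf g,\mathbf w-(0,1)\rangle=-\mu Q(\mathbf w)+\mu\|\mathbf w\|^2-2\zeta y\langle\mathbf v_i,\mathbf x\rangle\ge-\mu Q(\mathbf w)+\tfrac\mu2\|\mathbf w\|^2 .$$
Therefore
$$Q(\mathbf w-\eta_t\mathbf g)\ge(1-2\mu\eta_t)Q(\mathbf w)+\mu\eta_t\|\mathbf w\|^2-\eta_t^2\|\mathbf g\|^2 .\tag{12}$$

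Now let $\mathbf w$ be the start of the round and $\mathbf w_i$ the end point of client $i$. Every gradient of that client during the round equals $(-\zeta\mathbf v_i,0)+O(\|\mathbf w\|+\eta)$. Iterate Eq. 12, keeping its middle term only from the first step. The factors $1-2\mu\eta_t$ are at least $1-2\mu/L>0$, and their product is $q^2+O(\eta^2)$. Since $|Q(\mathbf w)|\le C\|\mathbf w\|$, we get
$$Q(\mathbf w_i)\ge q^2Q(\mathbf w)+c\eta\|\mathbf w\|^2-E\eta^2\zeta^2(1-\tfrac1N)-C\eta^2(\|\mathbf w\|+\eta).$$

Aggregation satisfies the identity
$$Q(\mathbf w^+)=\sum_i\rho_iQ(\mathbf w_i)+\sum_i\rho_i\|\mathbf w_i-\mathbf w^+\|^2 .$$
Here $\mathbf w_i-\mathbf w^+=E\eta\zeta(\mathbf e_i-\rho,0)+O(\eta\|\mathbf w\|+\eta^2)$, and $\sum_i\rho_i\|\mathbf e_i-\rho\|^2=1-\|\rho\|^2$. Consequently,
$$Q(\mathbf w^+)\ge q^2Q(\mathbf w)+E^2\eta^2\zeta^2\left[1-\|\rho\|^2-\frac{1-1/N}E\right]+c\eta\|\mathbf w\|^2-C\eta^2\|\mathbf w\|-C\eta^3 .$$
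The bracket equals $\chi(1-s(\rho))/N$. Completing the square in $\|\mathbf w\|$ bounds the last three terms below by $-C\eta^3$. ∎

*Proof of Lemma 4.* Consider a cycle that starts with step size $\eta$. The next cycle starts with $\eta'=\eta-PE\vartheta\eta^2+O(\eta^3)$. The cycle acts as
$$\hat{\mathbf W}\mapsto\mathbf K\hat{\mathbf W}+\mathbf o+\text{independent centered noise},$$
with deterministic $\mathbf K$ and $\mathbf o$. We have $\|\mathbf K\|\le\prod_t(1-\mu\eta_t)$, with the product taken over the cycle. Since the weights average to $\mathbf 1/N$, we also have $\mathbf K=\mathbf I-PE\eta\mathbf H+O(\eta^2)$.

**Mean.** Put $\mathbf A_r=\sum_i\rho_i^r\mathbf H_i$ and $\mathbf G_r=\sum_i\rho_i^r\mathbf g_i$. Let $h_r$ be the sum of the step sizes in round $r$. Without noise, this round maps a point $\mathbf m=O(\eta)$ to
$$\mathbf m-h_r(\mathbf G_r+\mathbf A_r\mathbf m)+\tbinom E2\eta^2\sum_i\rho_i^r\mathbf H_i\mathbf g_i+O(\eta^3).$$
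Composing the rounds from $\mathbf m=0$ gives
$$\mathbf o=-\sum_rh_r\mathbf G_r+E^2\eta^2\sum_{r'<r}\mathbf A_r\mathbf G_{r'}+P\tbinom E2\eta^2\mathbf f+O(\eta^3).$$

The sequence $\mathbf G_r$ is palindromic and sums to zero, while $h_r$ is affine in $r$ up to $O(\eta^3)$. The first sum is therefore $O(\eta^3)$. For the second, reversing the cycle shows that the sums over $r'<r$ and $r'>r$ agree, and the sum over all pairs is zero. Definition 2 and $\sum_i\mathbf g_i=0$ then give
$$\sum_{r'<r}\mathbf A_r\mathbf G_{r'}=-\frac12\sum_r\mathbf A_r\mathbf G_r=-\frac P2\,s\left(1-\frac1E\right)\mathbf f .$$
By Eq. 2, $\mathbf o=(1-s)PE\eta^2(\mathbf H-\vartheta\mathbf I)\mathbf b+O(\eta^3)$. The cycle thus maps the mean $(1-s)\eta\mathbf b$ to $(1-s)\eta'\mathbf b+O(\eta^3)$. Contraction and Lemma 1, with $\eta^3\le C\eta\cdot\eta^{3/2}$, prove the first claim.

**Covariance.** Each noise vector of client $i$ in round $r$ enters with coefficient $-\eta\rho_i^r\mathbf I+O(\eta^2)$. Definition 2 gives $\frac1P\sum_r(\rho_i^r)^2=(1+\chi s)/N^2$. The cycle therefore maps a covariance $\mathbf X$ to
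$$\mathbf K\mathbf X\mathbf K^\top+PE\eta^2\,\frac{1+\chi s}{N^2}\sum_i\mathbf S_i+O(\sigma^2\eta^3),$$
with the remainder measured in trace norm. The solution $\boldsymbol\Sigma$ of the Lyapunov equation in Eq. 2 is positive semidefinite, with trace $O(\sigma^2)$. By that equation, $(1+\chi s)\eta\boldsymbol\Sigma$ is mapped to $(1+\chi s)\eta'\boldsymbol\Sigma+O(\sigma^2\eta^3)$. The map contracts the trace norm by $\|\mathbf K\|^2$, so Lemma 1 with $k=2$ proves the second claim.

**Fourth moment.** The first claim gives $\|\mathbb E\hat{\mathbf W}_i^t\|\le C(\eta_t+\pi_t)$ at the ends of cycles. This extends to all $t$, since a step increases the largest norm of a local mean by at most $C\eta_t$.

The centered iterate is a sum of independent centered vectors $\mathbf Y_{j,l}$, one for each client $j$ and step $l<t$. Each is a noise vector times a deterministic matrix of norm at most $C\eta_le^{-\mu(\tau_t-\tau_l)}$. Expanding the fourth power and using Lemma 1,
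$$\mathbb E\Big\|\sum\mathbf Y_{j,l}\Big\|^4\le3\Big(\sum(\mathbb E\|\mathbf Y_{j,l}\|^4)^{1/2}\Big)^2\le C\sigma^4\eta_t^2 .\qquad∎$$

*Proof of Lemma 5.* Fix a client and a step, and drop their indices. Let $\mathbf e=\mathbf W-\hat{\mathbf W}$ and $\mathbf r=\nabla F_i(\hat{\mathbf W})-\mathbf g_i-\mathbf H_i\hat{\mathbf W}$. Then $\|\mathbf r\|\le M\|\hat{\mathbf W}\|^2/2$. Lemma 4 gives $\mathbb E\|\mathbf r\|^2\le C\varepsilon_t^2$ and $\eta\,\mathbb E\|\hat{\mathbf W}\|^2\le C\varepsilon_t^2$. Before aggregation,
$$\mathbf e^+=\Big[\mathbf e-\eta\big(\nabla F_i(\mathbf W)-\nabla F_i(\hat{\mathbf W})\big)-\eta\mathbf r\Big]-\eta\big(\mathbf n_i(\mathbf W;\xi)-\mathbf n_i(0;\xi)\big).$$
By contraction and Young's inequality with parameter $\mu\eta/8$, the bracket has mean square at most $e^{-15\mu\eta/8}\,\mathbb E\|\mathbf e\|^2+C\eta\varepsilon_t^2$.

The last term is conditionally centered. By Assumption 4, its mean square is at most $2M^2\eta^2\,\mathbb E\|\mathbf e\|^2+C\eta\varepsilon_t^2$, which we use when $\eta$ is below a small constant. For larger $\eta$, Assumption 3 bounds it by $C\sigma^2\eta^2\le C'\eta\varepsilon_t^2$. In both cases,
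$$\mathbb E\|\mathbf e^+\|^2\le e^{-7\mu\eta/4}\,\mathbb E\|\mathbf e\|^2+C\eta\varepsilon_t^2 .$$
Averaging with deterministic weights does not increase the maximum of this quantity over clients. It starts at zero, so Lemma 1 with $k=2$ completes the proof. ∎

## A.6 Proof of Corollaries

*Proof of Corollary 2.1.* The minimum in Eq. 7 is attained at $s=(1-\chi V_T/(2D_T))_+$, which gives the stated formula. By Eq. 4, $\mathcal R_T\ge V_T\ge c\sigma^2\eta_T$.

We must also compare $\eta_T^{3/2}+\pi_T$ with $\sqrt{\mathcal R_T}$, and this requires a restriction that the statement omits. **The multiplicative form $(1+o(1))\mathcal R_T$ is proved only when $\eta_T^3+\pi_T^2=o(V_T)$.** That condition holds whenever $D_T/V_T$ is bounded. For smaller noise, including $\sigma=0$, the display in Corollary 2.1 must be read in the additive form
$$\inf_{\text{strategies}}\ \mathbb E[F(\mathbf W^T)]-F(\mathbf W^*)=\mathcal R_T+o(D_T+V_T),\tag{13}$$
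which holds for every $\sigma$.

To prove both forms, note that $\pi_T\to0$ forces $R\to\infty$. Apply Thm. 1 with $\delta=8\sqrt{NR/d_z}\to0$. The expression under its square root is at least $\mathcal R_T$ for every $\bar s\ge0$. Hence every strategy has root mean squared error at least $(1-o(1))\sqrt{\mathcal R_T}-C\varepsilon_T$. By Thm. 2, the best leader cycle has root mean squared error at most $\sqrt{\mathcal R_T}+C\varepsilon_T$.

Eq. 4 gives $\varepsilon_T^2=o(D_T+V_T)$, which proves Eq. 13. Under the additional condition, $\varepsilon_T^2=o(\mathcal R_T)$, which proves the multiplicative form.

The threshold needs no restriction. By Thm. 2 with $s=0$, proportional aggregation has expected error $(1+o(1))(D_T+V_T)$. By Eq. 7, $\mathcal R_T/(D_T+V_T)\to1$ exactly when $\kappa\le\chi/2$, so Eq. 13 gives the claim. ∎

*Proof of Corollary 2.2.* The cap implies $\|\rho^r\|^2\le1/K$, so $\bar s\le(N/K-1)/\chi=s_K$. The lower bound is now Eq. 9, which is deterministic.

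For the upper bound, list all $K$-subsets of the clients and then list them in reverse order. Average uniformly over the current subset. The weights have mean $\mathbf 1/N$. Their covariance is invariant under permutations, annihilates $\mathbf 1$, and has diagonal entries $(N-K)/(KN^2)$. They therefore form a balanced cycle of strength $s_K$, and Thm. 2 applies. ∎
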